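# Average-Case Hardness of Interaction-Based Learning with Three States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with unknown states score one another along the edges of a directed graph. Sasso, Coluccia and Notarstefano regard exact inference in this model as intractable and replace it by local rules. We ask whether it remains out of reach when the model is small and fixed and the scores are drawn from it. It does, already with three states and binary scores. Unconditionally, there are bounded-degree graphs on which maximum likelihood is consistent while every relaxation using up to a constant fraction of the scores per factor is uninformative. Assuming that random linear codes are hard to decode, there is an open set of models for which, on bounded-degree graphs, the exact posterior identifies an agent's state with probability near one while no polynomial-time rule does appreciably better than a blind guess. Under the same assumption, a one-parameter family is learnable by maximum likelihood but by no polynomial-time estimator.

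## I. Introduction

Devices that test their neighbors and users who rate their peers produce observations that depend on the hidden states of both parties. Sasso, Coluccia and Notarstefano [1], [2] model such data by a score graph, with independent states and one conditional law shared by all edges. Since the likelihood sums over all state configurations, they estimate parameters through two relaxed likelihoods and classify each agent from its own scores.

The length of that sum does not show that anything must be lost. The states are random, the scores follow the model, and no edge can be given a special role. A better algorithm might therefore match exact inference on typical data, whatever the graph. We show that, under a standard assumption, no such algorithm exists, even a centralized one.

*Literature review:* Partition functions [3] and fault diagnosis [4] are hard in the worst case, but those results let an adversary choose the observations. For model-generated data, hard phases of block models and planted spin glasses are supported by physics predictions, by lower bounds for restricted algorithms, or by conjectures about other planted problems [5], [6]. Mossel and Roch [7] embed noisy parity in hidden Markov models, using a growing number of unknown, position-dependent transition matrices.

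Hardness of sparse noisy linear systems is usually taken as a separate assumption [8]. Bangachev et al. [9] derive it for random systems of growing arity from strong quantitative forms of the dense assumption. Closest to our reduction, Applebaum, Ishai and Kushilevitz [10] obtain bounded-degree cryptography from random linear codes. Their auxiliary equations are exact and their auxiliary variables stay secret. In an open set of score models, every equation may be wrong and every variable may leak.

We overcome this with ideas from fault tolerance. Its connection with leakage resilience appears in [11], and the replacement of noisy leakage by random probing in [12]. We use a product construction in the spirit of [13], the cluster argument for surface codes of [14], and a wedge-shaped readout adapted from [15].

*Statement of contributions:* We add one state to the anomaly-detection model of [1]. A directed ring of agents then measures a parity of other agents' fault flags and reveals nothing else. This has three consequences.

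1. Relaxations can be uninformative even when each factor contains linearly many scores. With two states, such independence leaves only a bounded amount of dependence in the whole network.
2. Classification with known parameters is hard on bounded-degree graphs, for an open set of models.
3. Maximum likelihood can be consistent where no efficient estimator is.

The second is the main result. To our knowledge, it is the first statistical–computational gap for an open set of fixed pairwise models with independent, identically distributed states that rests on a standard polynomial-hardness assumption.

*Organization:* Section II fixes the setting. Section III states the limits on relaxation and classification, and Section IV treats network-wide detection and estimation. All proofs are in the Appendix.

## II. Framework for Average-Case Learning

This section recalls the model of [1], states the computational assumption, and introduces our examples.

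### A. Score graphs and likelihoods

A *score graph* is a loopless digraph $G=(\{1,\dots,N\},E)$. A *score model* consists of a prior $p$ on $C$ states and a kernel $P(y\mid a,b)$ on $R$ scores. The states $X_i$ are independent with law $p$. Given them, the scores $Y_{ij}$, $(i,j)\in E$, are independent with laws $P(\cdot\mid X_i,X_j)$. The likelihood is

$$L(y)=\sum_x\prod_i p(x_i)\prod_{(i,j)\in E}P(y_{ij}\mid x_i,x_j).$$

A *relaxation of width $k$* is a product of powers of marginals $\mathbb P(Y_F=y_F)$ with $|F|\le k$. The fully relaxed likelihood $L_{FR}$ of [1] has one factor per edge. The node-based likelihood $L_{NR}$ has one factor per agent, containing its incoming scores.

### B. Computational model

Bits are added modulo 2, and a random bit $\xi$ has *bias* $\mathbb E(-1)^\xi$. Instances have size polynomial in a parameter $\lambda\to\infty$. A rule is *efficient* if it is computed by randomized circuits of size polynomial in $\lambda$. Learning rules receive the whole graph and all scores.

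**Assumption II.1.** Fix any integer $K\ge1$ and any $\beta\in(0,1)$. Let $A\in\mathbb F_2^{K\lambda\times\lambda}$ and $s\in\mathbb F_2^\lambda$ be uniform, and let $\xi$ have independent entries of bias $\beta$. Every efficient rule distinguishes $(A,As+\xi)$ from a uniform pair with advantage $o(1)$.

This is learning parity with noise [16] with only linearly many samples. It is the decision form of decoding random linear codes of constant rate [10].

### C. Anomaly detection with unknown polarity

In the version of the Preparata model [17] used in [1], a working agent reports whether the tested agent works, and a faulty agent tosses a coin. We also allow working agents whose reports are inverted.

The states are $1$ (working), $-1$ (working, inverted) and $0$ (faulty). Let $z(a)=\mathbf 1\{a=0\}$, and call $z_i=z(X_i)$ the *flag* of agent $i$. A *polarity model* has scores $\pm1$, fault probability $p(0)=1/2$, and

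$$P(y\mid a,b)=\tfrac12\big(1+y\,\phi(a)(-1)^{z(b)}\big).$$

Here $|\phi|\le1$, $\phi(0)=0$, $\mathbb E\phi(X)=0$ and $\mu:=\mathbb E\phi(X)^2>0$. We use two families.

*1) Symmetric model $\mathsf S_\theta$, $0<\theta\le1$:* Take $p(\pm1)=1/4$ and $\phi(a)=\theta a$, so $\mu=\theta^2/2$.

*2) Skewed model $\mathsf K_\gamma$, $1/4\le\gamma\le1/3$:* Take $p(1)=\gamma/2$, $p(-1)=(1-\gamma)/2$, and

$$\phi(1)=\tfrac12\sqrt{(1-\gamma)/\gamma},\qquad \phi(-1)=-\tfrac12\sqrt{\gamma/(1-\gamma)}.$$

Then $\mu=1/8$ for every $\gamma$, while

$$\mu_3(\gamma):=\mathbb E\phi(X)^3=\frac{1-2\gamma}{16\sqrt{\gamma(1-\gamma)}}$$

is positive and strictly decreasing.

## III. Limits of Interaction-Based Learning

We first describe the subgraph used in all constructions. We then apply it to relaxed likelihoods and to classifiers.

### A. Parity measurements by committees

An agent that evaluates several others reveals noisy pairwise comparisons of their flags. A ring of evaluators cancels these comparisons.

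A *committee* with targets $j_1,\dots,j_k$, $k\ge2$, consists of new agents $c_1,\dots,c_k$ and the edges $c_t\to j_t$ and $c_t\to c_{t+1}$, with indices modulo $k$. Targets may repeat. Its *output* is the bit $O$ for which $(-1)^O$ is the product of its $2k$ scores.

**Lemma III.1.** *In a polarity model, given the states of the targets, the scores of a committee have law*

$$2^{-2k}\Big(1+\mu^k(-1)^{z_{j_1}+\dots+z_{j_k}}\prod_e y_e\Big).$$

Appendix B contains the proof. Thus the output is the sum of the target flags plus an independent noise bit of bias $\mu^k$, and the scores are uniform given the output. To *measure* a sum of flags means to attach a committee to its terms. A lone term is listed three times.

### B. Relaxations of linear width

**Theorem III.2.** *For every $\theta_0\in(0,1)$ there are $\delta>0$ and bounded-degree score graphs with $N\to\infty$ such that, under $\mathsf S_\theta$ for any $\theta\in[\theta_0,1]$:*

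1. *Any set of at most $\delta N$ scores consists of independent fair signs. Hence every relaxation of width at most $\delta N$ is constant in $\theta$.*
2. *With probability $1-o(1)$, every maximizer of $L$ over $[\theta_0,1]$ is within $O(\sqrt{\log N/N})$ of $\theta$.*
3. *$\mathrm{KL}(L\,\|\,L_{FR})=\Omega(N)$.*

See Appendix C. The next result, proved in Appendix D, shows that items 1 and 3 cannot hold together with two states.

**Proposition III.3.** *Let $C=2$ and $k\ge10$. If every set of at most $k$ scores is independent, then*

$$\mathrm{KL}(L\,\|\,L_{FR})\le400\,(N/k)^2\log R.$$

### C. Classifiers with known parameters

Lemma III.1 relies on exact cancellations, which a small change of the model destroys. The hardness of classification survives such changes.

Call a model $(p',P')$ *$\rho$-close* to $\mathsf S_\theta=(p,P)$ if its states include $-1,0,1$, its scores include $\pm1$, and on these values

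$$p'(a)\ge(1-\rho)p(a),\qquad P'(y\mid a,b)\ge(1-\rho)P(y\mid a,b).$$

For every $C\ge3$ and $R\ge2$, these models contain a nonempty open set of strictly positive models.

**Theorem III.4.** *Suppose Assumption II.1 holds, and fix $\theta\in(0,1]$ and $\varepsilon>0$. There are $\rho>0$ and efficiently samplable random score graphs of bounded degree, with a distinguished agent $\star$, such that for every model $\rho$-close to $\mathsf S_\theta$:*

1. *The maximum a posteriori estimate of $X_\star$ from all scores errs with probability at most $\varepsilon+o(1)$.*
2. *Every efficient estimate of $z_\star$, and hence of $X_\star$, errs with probability at least $1/2-\varepsilon-o(1)$, even if it knows the model.*

Appendix E gives the proof. Under $\mathsf S_\theta$, always answering "faulty" already has error $1/2$.

Some cryptographic assumption is necessary here. For small $\varepsilon$, the conclusion rules out efficient approximate posterior sampling, and this implies that one-way functions exist [18].

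## IV. Application to Detection and Estimation

We now turn to the two quantities studied numerically in [1], the misclassification rate and the estimation error. The graphs in this section have unbounded degree.

### A. Network-wide anomaly detection

**Corollary IV.1.** *Under Assumption II.1, fix $\mathsf S_\theta$ and $\varepsilon>0$. There are efficiently samplable score graphs on which the expected fraction of wrong flags is at most $\varepsilon+o(1)$ for the Bayes detector, and at least $1/2-\varepsilon-o(1)$ for every efficient detector.*

The reduction is in Appendix F.

### B. Joint parameter–hyperparameter estimation

**Theorem IV.2.** *Under Assumption II.1, there are efficiently samplable score graphs such that, in the family $\mathsf K_\gamma$:*

1. *The maximum-likelihood estimator is consistent at every $\gamma\in[1/4,1/3]$.*
2. *Every efficient rule distinguishes the data under any two values of $\gamma$ with advantage $o(1)$. In particular, no efficient estimator is consistent at two different values.*

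This is proved in Appendix G.

## V. Conclusion

The intractability anticipated in [1] persists on model-generated data with three states and binary scores. Widening the relaxations need not help, and under a standard assumption neither does any other efficient method.

The hard graphs are designed, so we make no claim about typical networks or about the particular examples simulated in [1]. The open-set theorem concerns a distinguished agent. We do not know whether a constant fraction of agents can be affected on an open set of models under the same assumption, or whether two states suffice for a computational gap.

## Appendix

### A. Preliminaries

**Lemma A.1.** *Let $L_t$, with $t$ in an interval of length at most 1, be positive laws on a finite set. Suppose each $\log L_t(y)$ is $\Lambda$-Lipschitz in $t$, with $\Lambda\ge1$. Suppose also that $L_t$ and $L_{t_0}$ have total variation distance at least $1-\eta$ whenever $|t-t_0|\ge\delta$. Then, under $t_0$, all likelihood maximizers lie within $\delta+1/\Lambda$ of $t_0$, except with probability $O(\Lambda\eta)$.*

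*Proof.* Take a grid of mesh $1/\Lambda$. A more distant maximizer gives a grid point $t$ with $|t-t_0|\ge\delta$ and $L_{t_0}(Y)\le3L_t(Y)$. For fixed $t$, this has probability at most $3\sum_y\min(L_t(y),L_{t_0}(y))\le3\eta$. ∎

**Lemma A.2.** *Fix $\beta>0$. Let $A\in\mathbb F_2^{m\times\ell}$ be uniform with $m\ge32\ell/\beta^2$, and let $\xi$ be independent of $A$ with independent entries of bias at least $\beta$. Except with probability $e^{-\Omega(m)}$, the Hamming weights satisfy*

$$|\xi|\le\big(\tfrac12-\tfrac{3\beta}8\big)m,\qquad |As+\xi|\ge\big(\tfrac12-\tfrac\beta8\big)m\quad\text{for all }s\ne0.$$

*Proof.* For $s\neq0$, the vector $As+\xi$ is uniform. By Hoeffding's inequality, each of the $2^\ell$ conditions fails with probability at most $e^{-m\beta^2/32}$. ∎

*A sparse system.* We use standard degree reduction, as in [10]. Let $A$ have rows $a_i$ and $\ell$ columns. Introduce variables $s_{ij}$ for $1\le j\le\ell$ and $t_{ij}$ for $0\le j\le2\ell$, and the linear forms

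$$s_{ij}+s_{i-1,j}\ \ (i>1),\qquad t_{i0},$$

$$t_{ij}+t_{i,j-1}+A_{ij}s_{ij}\ \ (1\le j\le\ell),\qquad t_{ij}+t_{i,j-1}\ \ (j>\ell).$$

Write $V$ for the variables and $Q$ for the forms, viewed as subsets of $V$. Each form has at most three variables, and each variable lies in at most three forms.

Call $o_i=t_{i,2\ell}$ a *terminal*. The assignments on which all forms vanish are in linear bijection $s\mapsto w(s)$ with $\mathbb F_2^\ell$, and

$$w_{o_i}(s)=a_is.\tag{1}$$

Each terminal ends a *tail* of $\ell$ forms that do not depend on $A$.

### B. Proof of Lemma III.1

We compute $\mathbb E\prod_{e\in F}Y_e$ for each set $F$ of committee edges, given the target states. A member with $a$ outgoing and $b$ incoming edges in $F$ contributes $\mathbb E[\phi(X)^a(-1)^{bz(X)}]$. Since $\phi\cdot(-1)^z=\phi$, this factor is $0$ for $a=1$ and $\mu$ for $a=2$. It is also $0$ for $(a,b)=(0,1)$.

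Suppose $F$ is nonempty and has nonzero expectation. Some $c_t$ then has both outgoing edges in $F$. So $c_{t+1}$ has its incoming edge in $F$, and must have both outgoing edges in $F$ too. Going around the ring shows that $F$ contains every edge. Its expectation is $\mu^k(-1)^{\sum_tz_{j_t}}$, and Fourier inversion gives the law. ∎

*Remark.* In [1] every agent has an incoming edge. An agent below that has none can be joined in both directions to a new partner. The same computation shows that the two added scores are independent fair signs, whatever the agent's state. In Theorem III.4 only $\star$ needs a partner, which changes the bounds by $O(\rho)$.

### C. Proof of Theorem III.2

We use two published facts. Here $h$ is binary entropy, and entropies are in bits.

* Gallager [19]: for each integer $K\ge2$ there are $\delta_0>0$ and, for infinitely many $m$, a binary $m\times(m/K)$ matrix $B$ with row weight 3 and column weight $3K$ in which any set of at most $\delta_0m$ rows is linearly independent.
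* Wyner and Ziv [20]: if $m$ bits have joint entropy $mh(a)$ with $a\le1/2$, flipping them independently with probability $b\le1/2$ gives entropy at least $mh(a+b-2ab)$.

Create one agent per column of $B$ and measure each row once. Then $N=3m+m/K$ and degrees are bounded. The outputs form a sufficient statistic $O=Bz+\xi$, with noise probability

$$\nu=\tfrac12(1-\theta^6/8)\in[7/16,\nu_0],\qquad \nu_0=\tfrac12(1-\theta_0^6/8).$$

Any $\delta_0m$ outputs are independent and uniform, so all scores of the corresponding committees are too. This gives item 1 with $\delta=\delta_0/4$.

Choose $K$ so large that $1/K+h(\nu_0)\le h(\bar\nu)$ for some $\bar\nu<1/2$. The entropy $H_\nu$ of $O$ is then at most $mh(\bar\nu)$. Since $\mathrm{KL}(L\|L_{FR})=m-H_\nu$, item 3 follows.

Raising $\nu$ to $\nu'$ amounts to extra flips with probability $(\nu'-\nu)/(1-2\nu)\ge\nu'-\nu$. The second fact and the concavity of $h$ give

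$$H_{\nu'}-H_\nu\ge m\,h'(\bar\nu)(1-2\bar\nu)(\nu'-\nu).\tag{2}$$

The function $f_\nu(o)=-\log_2\mathbb P_\nu(O=o)$ is constant on cosets of the image of $B$, so $f_\nu(O)=f_\nu(\xi)$. Flipping one bit changes it by at most $\log_2(9/7)<1$. Put $t=2\sqrt{m\ln m}$. By McDiarmid's inequality, under $\nu$ each one-sided deviation of $f_\nu(O)$ from $H_\nu$ by more than $t$ has probability at most $m^{-8}$.

The set $\{f_\nu\le H_\nu+t\}$ therefore has probability at least $1-m^{-8}$ under $\nu$, and it has at most $2^{H_\nu+t}$ elements. If $H_{\nu'}-H_\nu\ge3t$, its probability under $\nu'$ is at most $m^{-8}+2^{-t}$. By (2), this holds once $\nu'-\nu$ exceeds a constant times $\sqrt{\log m/m}$.

The log-likelihood is $O(m)$-Lipschitz in $\nu$, and $|d\nu/d\theta|$ is bounded below. Lemma A.1 gives item 2. ∎

### D. Proof of Proposition III.3

We may assume both states have positive probability. Let $\chi(X)$ have mean 0 and variance 1, and let $\pi$ be the law of one score. On its support, write

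$$P(y\mid a,b)=\pi(y)\big[1+f_1(y)\chi(a)+f_2(y)\chi(b)+f_3(y)\chi(a)\chi(b)\big].$$

Consider joint densities relative to independent scores. Two edges with a common evaluator have density $1+f_1(y)f_1(y')$. Two with a common target have density $1+f_2(y)f_2(y')$. A directed path on three agents has density $1+f_2(y)f_1(y')$.

If neither $f_1$ nor $f_2$ vanishes identically, pairwise independence excludes all three patterns. Each component then has at most two edges, and the divergence is zero. Otherwise, reversing all edges if necessary, we have $f_2\equiv0$, and either $f_1\equiv0$ or all out-degrees are at most one.

In both cases the scores on any forest are independent. Indeed, averaging over a leaf's state removes its edge from the density. Any leaf works in the first case, and a source works in the second.

On a cycle of the underlying multigraph the density is $1+\prod_ef_3(y_e)$. In the first case, every agent must contribute $\chi^0$ or $\chi^2$. In the second, the cycle is directed, and a nonconstant term on one edge forces the $f_3$ term on the preceding edge.

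If $f_3\equiv0$, all scores are independent. Otherwise every cycle has length greater than $k$.

Put $r=\lfloor k/10\rfloor\ge k/20$. In the components containing a cycle, choose a maximal set of centers at pairwise distance greater than $2r$. Their $r$-balls are disjoint and have at least $r$ vertices each, so there are at most $20N/k$ centers.

Breadth-first search from the centers gives a spanning forest of depth at most $2r$. An extra edge within a tree, or two edges between the same two trees, would give a cycle of length at most $8r+2\le k$. Hence all but $400(N/k)^2$ edges of $G$ lie in a forest. Since the forest scores are independent and $\mathrm{KL}(L\|L_{FR})=\sum_eH(Y_e)-H(Y)$, the bound follows. ∎

### E. Proof of Theorem III.4

We spread each variable of the sparse system over a planar grid. Scattered errors can then be corrected, and scattered leaks reveal nothing about the variable.

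Set $\beta=\mu^3$, $K=\lceil64/\beta^2\rceil$ and $m=K\lambda$. Fix an integer $d$ with $2e^{-d\theta^2/8}\le\varepsilon/2$. We will choose a small $\eta$, then an integer $T$, then $\rho\le\eta$. Below, $c$ denotes absolute constants, and $o_\eta(1)$ tends to zero with $\eta$, uniformly for large $\lambda$.

**Step 1: the graph.** Draw a uniform $A\in\mathbb F_2^{(m+d)\times2\lambda}$ and form its sparse system $(V,Q)$. Put $D=\{m+1,\dots,m+d\}$.

Let $\Pi$ be the square grid on $\{-\lambda,\dots,\lambda+1\}\times\{0,\dots,\lambda\}$. For a nonterminal $v$, let $W_-^v$ and $W_+^v$ be the left and right side columns. For a terminal $v$, use the wedges

$$W_-^v=\{(x,y):x\le-y\},\qquad W_+^v=\{(x,y):x\ge1+y\}.$$

The wedges contain the side columns and all edges of the bottom row except $e_0=\{(0,0),(1,0)\}$.

Create the following *bit agents*, each denoted by the same symbol as its flag:

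* $\alpha(v,e)$, for $v\in V$ and each grid edge $e$ contained in neither $W_-^v$ nor $W_+^v$;
* $\omega(q,g)$, for $q\in Q$ and each grid point $g$ outside the side columns.

All other values of $\alpha$ and $\omega$ are defined to be zero. For faces $f$ and edges $e=\{g,g'\}$, define the *checks*

$$\sigma(v,f)=\sum_{e\in\partial f}\alpha(v,e),\qquad \sigma(q,e)=\omega(q,g)+\omega(q,g')+\sum_{v\in q}\alpha(v,e).$$

For every $q$ and $f$ they satisfy

$$\sum_{e\in\partial f}\sigma(q,e)+\sum_{v\in q}\sigma(v,f)=0.\tag{3}$$

A check is *void* if it involves no agent. Measure every nonvoid check $T$ times.

Put $u_i=\alpha(o_i,e_0)$. For each $i\le m$, measure $u_i$ once, and call this committee its *readout*. Finally, add an agent $\star$ that evaluates $u_i$ for all $i\in D$. The graph has $O(\lambda^4)$ agents and bounded degree.

**Step 2: the perturbation.** A $\rho$-close model can be generated by marking each agent and edge independently with probability $\rho$. Unmarked agents use the prior of $\mathsf S_\theta$. Unmarked edges between states in $\{-1,0,1\}$ use its kernel. All other draws use the appropriate residual laws.

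Call a committee *marked* if one of its members, targets or edges is marked. Call a bit agent *exposed* if it is a target of a marked committee. Given the marks, unexposed flags are independent and uniform, and unmarked committees obey Lemma III.1. Assign an independent noise bit to every committee, to be used if it is unmarked.

A check is *wrong* if the majority of its $T$ outputs is not its value. We choose $T$ and $\rho$ so that, given $A$:

$$\begin{gathered}\text{any }n\text{ given checks are all wrong with probability at most }\eta^n,\\ \text{any }n\text{ given bit agents are all exposed with probability at most }\eta^n.\end{gathered}\tag{4}$$

Checks have at most five terms. For large $T$, the noise bits therefore spoil a majority with probability at most $e^{-T\mu^{10}/2}\le\eta/2$, independently across checks and independently of the marks.

Each event "this check has a marked committee" or "this agent is exposed" involves at most $\Delta=\Delta(T)$ marks, and shares marks with fewer than $\Delta$ other such events. Any $n$ of them thus hold with probability at most $(\Delta\rho)^{n/\Delta}$, which is at most $(\eta/2)^n$ for small $\rho$. Summing over the two possible causes of each wrong check gives (4).

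**Step 3: recovery with unlimited computation.** Let $r_0$ indicate the wrong checks. The measured values show which identities (3) are violated by $r_0$. Choose a minimum-weight vector $r_1$ on nonvoid checks with the same violations, and add it to the measured values. The result is $\sigma+r$, where $r=r_0+r_1$ satisfies (3).

Call two checks adjacent if they occur in the same identity. This adjacency has degree bounded by an absolute constant. The indicator of each connected component $\Gamma$ of the support of $r$ satisfies (3). At least half of $\Gamma$ is wrong, since otherwise adding its indicator to $r_1$ would lower the weight. Counting connected sets and using (4),

$$\mathbb P(\text{a given check lies in a component of size }n)\le(c\sqrt\eta)^n.\tag{5}$$

Consider three paths joining the side columns. Let $\pi_0$ be the bottom row and $\pi_2$ the top row. Let $\pi_1$ descend the staircase boundary of the left wedge, cross $e_0$, and climb that of the right wedge, staying inside the wedges apart from $e_0$. Let $F_j$ be the set of faces between $\pi_0$ and $\pi_j$, with $F_0=\emptyset$.

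Say that $\Gamma$ *touches* $\pi_j$ if it contains a check $\sigma(q,e)$ with $e\in\pi_j$. Touching both $\pi_0$ and $\pi_2$ requires size $\Omega(\lambda)$. By (5), with probability $1-o(1)$ no component does so. Let $j(\Gamma)$ then be the least index of a path that $\Gamma$ does not touch, and set

$$\tau_v=\sum_\Gamma\#\{f\in F_{j(\Gamma)}:\sigma(v,f)\in\Gamma\}\pmod2.$$

Apply (3) to the indicator of $\Gamma$ and sum over $F_{j(\Gamma)}$. Interior edges cancel, side-column checks are void, and $\pi_{j(\Gamma)}$ contributes nothing. Summing over $\Gamma$ gives

$$\sum_{e\in\pi_0}r(q,e)=\sum_{v\in q}\tau_v.$$

The $\omega$ terms telescope along $\pi_0$. So for every $q$ the decoder knows

$$\sum_{e\in\pi_0}(\sigma+r)(q,e)=\sum_{v\in q}b_v,\qquad b_v:=\tau_v+\sum_{e\in\pi_0}\alpha(v,e).\tag{6}$$

At a terminal, $b_{o_i}=u_i+\tau_{o_i}$. The checks $\sigma(o_i,f)$ with $f\in F_1$ are void. Thus $\tau_{o_i}\ne0$ requires a component that contains some $\sigma(o_i,f)$ and touches both $\pi_0$ and $\pi_1$. These paths separate linearly away from $e_0$, so if the component has size $n$, then $f$ is within distance $O(n)$ of $e_0$. By (5), such a component exists with probability at most

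$$\sum_{n\ge1}O(n^2)(c\sqrt\eta)^n=o_\eta(1).\tag{7}$$

The decoder chooses any $\hat b\in\mathbb F_2^V$ with the sums (6). Then $b+\hat b=w(s)$ for some $s$. By (1), the output of readout $i$ plus $\hat b_{o_i}$ equals $a_is+\xi_i$, unless $\tau_{o_i}\ne0$ or the readout is marked. Here $\xi$ has independent entries of bias $\beta$ and is independent of $A$.

By (4), (7) and Markov's inequality, there are fewer than $\beta m/8$ exceptions with probability $1-o_\eta(1)-o(1)$. Lemma A.2 then shows that nearest-codeword decoding returns $s$. Using (7) again, the decoder obtains $u_i=\hat b_{o_i}+a_is$ for all $i\in D$ with probability $1-o_\eta(1)-o(1)$.

Finally, the average of $Y_{\star,u_i}(-1)^{u_i}$ over $i\in D$ is within less than $\theta/2$ of $\theta X_\star$, except with probability $2e^{-d\theta^2/8}+(2d+1)\rho$. This determines $X_\star$. For small $\eta$ the total error is at most $\varepsilon+o(1)$. The maximum a posteriori rule does at least as well, which proves item 1.

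**Step 4: changes invisible at exposed agents.** Define *links* on $V\times\Pi$ as follows. An exposed $\alpha(v,\{g,g'\})$ links $(v,g)$ to $(v,g')$. An exposed $\omega(q,g)$ links all the points $(v,g)$, $v\in q$, to one another. Call the connected components *clusters*.

The graph of possible links has degree bounded by an absolute constant, and a tree of $n$ links involves at least $n/2$ exposed agents. By (4), a given point lies in such a tree with probability at most $(c\sqrt\eta)^n$.

Let $I$ be the set of indices $i$ for which $\{o_i\}\times W_-^{o_i}$ is joined to $\{o_i\}\times W_+^{o_i}$ by a path of fewer than $\lambda$ links. A joining path of length $n$ starts within distance $O(n)$ of $e_0$. As in (7), $\mathbb P(i\in I)=o_\eta(1)$.

These short paths stay in the last half of a tail. Hence $I$ is determined by marks on a part of the graph that does not depend on $A$. Also, if $i\notin I$, then $u_i$ is unexposed, and its readout, if it has one, is unmarked.

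Let $\mathcal E$ be the event that:

* every cluster has at most $\lambda$ points;
* $|I|\le\lambda-d$ and $I\cap D=\emptyset$;
* $\star$ and its edges are unmarked;
* the rows indexed by $D$ are linearly independent modulo the span of those indexed by $I$.

The event can be checked efficiently from $A$ and the marks. The tree bound, Markov's inequality and the independence of $I$ from $A$ give $\mathbb P(\mathcal E)\ge1-o_\eta(1)-o(1)$.

*Claim.* On $\mathcal E$, let $s$ satisfy $a_is=0$ for all $i\in I$. Then there is an assignment $\zeta(s)$ to the bit agents that vanishes on exposed agents, makes all checks zero, and gives each $u_i$ the value $a_is$.

To prove the claim, let $S_\pm$ be the union of the sets $\{v\}\times W^v_\pm$ over all $v$ other than the terminals indexed by $I$. No cluster meets both $S_-$ and $S_+$. A joining path with an end at a nonterminal must travel more than $\lambda$ steps horizontally. One between different terminals must traverse a tail. One between the two wedges of a single terminal would put its index in $I$.

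Let $\kappa$ indicate the union of the clusters meeting $S_+$, and put $\psi_v(g)=w_v(s)\kappa(v,g)$. Then $\psi_v=0$ on $W^v_-$ and $\psi_v=w_v(s)$ on $W^v_+$. This also holds at terminals indexed by $I$, where $w_v(s)=0$. Define $\zeta(s)$ by

$$\alpha(v,\{g,g'\})=\psi_v(g)+\psi_v(g'),\qquad \omega(q,g)=\sum_{v\in q}\psi_v(g).$$

These formulas give zero wherever no agent exists, because $\psi_v$ is constant on each $W_\pm^v$ and $\sum_{v\in q}w_v(s)=0$. They give zero at exposed agents, because $\kappa$ is constant on clusters. All checks vanish by substitution. Finally, $u_i$ receives $w_{o_i}(s)=a_is$. This proves the claim.

**Step 5: hardness.** Define an *ideal experiment* by replacing every readout with $i\notin I$ by independent fair scores.

Condition on $A$ and marks satisfying $\mathcal E$, and on the exposed states. In the ideal experiment, the scores not given by $\star$ depend on the unexposed flags only through the checks and $(u_i)_{i\in I}$. Add $\zeta(s)$ to the flags, with $s$ uniform subject to $a_is=0$ for $i\in I$. This preserves those quantities and the law of the flags, and it adds a uniform vector to $(u_i)_{i\in D}$.

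So $(u_i)_{i\in D}$ is uniform and independent of those scores. The scores given by $\star$ are then fair signs, independent of the other scores and of $X_\star$. In the ideal experiment, every rule therefore guesses $z_\star$ with probability $1/2$ given $\mathcal E$.

Now let $(A',y')$ be a challenge from Assumption II.1, with $m$ rows $a_i'$, $\lambda$ columns and bias $\beta$. Given an efficient rule, run the following test.

1. Draw the marks that determine $I$. Reject if $|I|>\lambda-d$.
2. Draw the rows $a_i$, $i\in I\cup D$, uniformly. Choose a $2\lambda\times\lambda$ matrix $M$ of rank $\lambda$ with $a_iM=0$ for these rows.
3. Draw every other $a_i$ uniformly subject to $a_iM=a_i'$. The resulting $A$ is uniform.
4. Draw the remaining marks, and reject unless $\mathcal E$ holds. Generate states and scores from the model, and call the bit agents' flags $z^*$.
5. For $i\le m$ outside $I$, redraw the readout scores uniformly with output $u_i^*+y_i'$.
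6. Accept if the rule guesses $z_\star$.

The test is efficient, since rounding the model's probabilities to $\lambda$ bits changes the law by $o(1)$.

If $y'$ is uniform, the test runs the ideal experiment on $\mathcal E$ and accepts with probability at most $1/2$. If $y'=A's'+\xi$, it runs the real experiment on $\mathcal E$ with flags $z^*+\zeta(Ms')$. These flags have the correct law. They agree with $z^*$ on exposed agents, on checks, and on $u_i$ for $i\in I\cup D$. Every other $u_i$ is shifted by $a_i's'$, as the readouts require.

By Assumption II.1, the rule succeeds in the real experiment with probability at most $1/2+\mathbb P(\mathcal E^c)+o(1)$. Taking $\eta$ small proves item 2. ∎

### F. Proof of Corollary IV.1

Take the graph of Theorem III.4, with $N$ agents. Add $\lambda N$ *followers* and $\lambda$ *panelists*. Each panelist evaluates $\star$ and every follower. The followers form a fraction $1-o(1)$ of the new network.

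Given the flags of $\star$ and a follower $j$, the products $Y_{t\star}Y_{tj}$ are independent over panelists $t$, with mean $\mu(-1)^{z_\star+z_j}$. Their majority recovers $z_\star+z_j$ with probability $1-o(1)$. Item 1 of Theorem III.4 now gives the Bayes bound.

Conversely, the new scores depend on the states only through the variables $X_t(-1)^{z_\star}$ and $z_\star+z_j$. By symmetry, these are independent of the old network, with the laws of fresh states and uniform bits. A reduction can therefore sample them and generate the new scores. It runs the detector, picks a uniform follower $j$, and adds the known bit $z_\star+z_j$ to the detector's answer for $j$. Its error on $z_\star$ equals the detector's mean error on followers, so item 2 applies. ∎

### G. Proof of Theorem IV.2

Put $\beta=\mu_3(1/3)$ and $m=\lceil32/\beta^2\rceil\lambda$. Draw a uniform $A\in\mathbb F_2^{m\times\lambda}$. Extend its sparse system by variables $x_i,x_i',x_i''$ and the form $o_i+x_i+x_i'+x_i''$ for each $i$.

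Create one agent per variable, and measure every form $\lambda$ times. For each $i$, add one agent that evaluates $x_i,x_i',x_i''$.

Let $\sigma$ be the vector of values of the forms on the flags. The law of the committee scores depends only on $\sigma$, and not on $\gamma$, because $\mu=1/8$.

Compute an assignment $z^\sigma$ with these values by Gaussian elimination. Given $A$ and $\sigma$, the vector $z+z^\sigma$ is uniform among the assignments on which all forms vanish. It is described by a uniform $s\in\mathbb F_2^\lambda$ and independent triples, the $i$th being uniform subject to having sum $a_is$.

Multiply each score received from an added evaluator by $(-1)^{z^\sigma_j}$, where $j$ is its target. Given $A,\sigma,s$, the corrected triples of scores are independent. Within a triple, single scores and products of two have mean zero, since any two of the shifted flags are uniform. The full product has mean $\mu_3(\gamma)(-1)^{a_is}$. Each triple is therefore uniform given its product bit, and these bits form

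$$O=As+\xi,\qquad \xi_i\text{ independent of bias }\mu_3(\gamma).$$

Thus all data can be generated from $(A,O)$ by an efficient procedure that does not use $\gamma$. It samples $\sigma$ from uniform flags, generates the committee scores, samples triples with the prescribed products, and undoes the correction. By Assumption II.1, the data for every $\gamma$ are indistinguishable from those generated from a uniform $O$. This proves item 2.

Majority votes recover $\sigma$, and hence $O$, except with probability $e^{-\Omega(\lambda)}$. By Lemma A.2, $\min_{s'}|O+As'|=|\xi|$ with the same guarantee. The ratio $|\xi|/m$ concentrates exponentially at $(1-\mu_3(\gamma))/2$, which is strictly increasing in $\gamma$.

For fixed $\delta>0$, the laws of $(A,Y)$ at parameters at least $\delta$ apart therefore have total variation distance $1-e^{-\Omega(\lambda)}$, uniformly. All probabilities in $\mathsf K_\gamma$ are smooth in $\gamma$ and bounded away from zero, so the log-likelihood has a Lipschitz constant polynomial in $\lambda$. Lemma A.1 proves item 1. ∎
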